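# The Price of an Imperfect Generator in the Generator–Guardrail Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A guardrail classifier can be trained against a generator that is fine-tuned, under a KL penalty of weight $\beta$, to produce examples the classifier gets wrong. The existing analysis of this game assumes exact best responses and correct labels. We study what can be learned without these assumptions. Our generator outputs labeled texts, solves each fine-tuning problem to within $\zeta$, and is otherwise adversarial. The trainer sees only samples and competes with a binary class of VC dimension $d$. Let $\kappa=\zeta/\beta$.

If the class contains a perfect classifier, $O(e^\kappa\log(1/\epsilon))$ rounds of $O(d(1+\kappa))$ examples give expected error $\epsilon$. For $\kappa\ge1$, $d\ge3$ and small $\epsilon$, the number of rounds is worst-case optimal up to a constant, and the number of examples up to a factor $O(\kappa)$.

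If the best classifier in the class has error $\eta$ and the trainer may design the reward, the optimal factor multiplying $\eta$ in the expected error is exactly
$$\lambda(\kappa)=\frac1{1-\sqrt{1-e^{-2\kappa}}}.$$
For fixed $\kappa$ and $\alpha>0$, expected error $(1+\alpha)\lambda(\kappa)\eta+\epsilon$ is attained with $O(d\log(1/\epsilon))$ examples. No number of examples from the fine-tuned generator guarantees a factor below $\lambda(\kappa)$.

## 1 INTRODUCTION

A guardrail is a small classifier that screens the inputs and outputs of a language model. The errors of a good guardrail are rare, and ordinary sampling is an expensive way to find them: reaching error $\epsilon$ takes order $d/\epsilon$ examples in the worst case. Deng et al. (2025) propose DuoGuard, in which a generator is fine-tuned to seek out these errors and the classifier is retrained on what it finds. They model the loop as a KL-regularized minimax game and prove that exact best responses converge under sufficiently strong regularization.

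However, fine-tuning returns only an approximate best response, and the approximation can hurt in two ways. The generator may *collapse* onto a few failure modes and omit the rest, as observed in adversarial safety training (Yu et al., 2026). It may also *favor mislabeled texts*. A generated text inherits the label of its seed, so a text that no longer fits that label earns a high reward. The convergence theorem covers neither effect. We therefore ask: how well must the generator be trained for the game to keep its statistical advantage?

The answer is governed by the *slack* $\kappa$, the generator's optimization error divided by the KL weight. Our results concern binary VC classes and a trainer with sample access to the generator.

- **Collapse costs a factor $e^\kappa$.** With realizable labels and any finite slack, the expected error falls geometrically every $O(e^\kappa)$ rounds. The algorithm uses only log-loss rewards and retraining on misclassified examples.
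- **Reward design cannot avoid this cost.** For $\kappa\ge1$ and $d\geq3$, a matching worst-case lower bound on rounds holds for all rewards, including diversity bonuses and random perturbations.
- **Label noise is amplified by exactly $\lambda(\kappa)$.** This factor behaves like $1+\sqrt{2\kappa}$ for small $\kappa$ and like $2e^{2\kappa}$ for large $\kappa$. A shaped reward approaches it with logarithmic dependence on $1/\epsilon$. Guaranteeing a smaller factor requires trusted data in addition.

For scale, take the value $\beta=0.01$ used in DuoGuard's experiments. An optimization error of $0.03$ gives $e^\kappa\approx20$ and $\lambda(\kappa)\approx806$.

## 2 RELATED WORK

**Two-player safety training.** Deng et al. (2025) and Wen et al. (2026) analyze equilibria of attacker–defender games. We study finite-sample error when the attacker is only approximately optimal.

**Learning from counterexamples.** The closest result is due to Głuch and Urbanke (2021). They learn realizable VC classes from $d\,\mathrm{polylog}(1/\epsilon)$ counterexamples drawn *exactly* from the data distribution conditioned on an error, and they name this exactness as a limitation. We remove both exactness and realizability. Braverman et al. (2026) study exact identification with symmetric counterexample generators. Balcan and Hanneke (2012) obtain nearly tight agnostic bounds for class-conditional queries, using a trusted unlabeled pool. Shirali et al. (2023) show that sequential adversarial data collection can stall and can concentrate on label noise.

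**Smoothed online learning.** Adversaries with bounded density ratio have been studied with a known base measure (Haghtalab et al., 2021) and an unknown one (Block et al., 2024; Blanchard, 2025). Block and Polyanskiy (2023) consider $f$-divergence constraints. Our inner loops solve problems of this kind, with an unknown base measure and only a KL constraint. We borrow the coupling idea of Haghtalab et al. and a cumulative-coverage argument in the style of Xie et al. (2023).

**Boosting.** Our outer loops build on AdaBoost (Freund and Schapire, 1997), smooth boosting (Servedio, 2003) and potential-based agnostic boosting (Kalai and Kanade, 2009). These methods assume faithful access to each reweighted distribution. A generator with slack $\log2$ may already suppress half of it.

## 3 PROBLEM SETTING AND PRELIMINARIES

Let $\mathcal Z$ be a finite set of texts. None of our upper bounds depends on its size. Let $P$ be the unknown law of a labeled text $x=(z,y)\in\mathcal Z\times\{\pm1\}$ produced by the reference generator. Let $\mathcal H\subseteq\{\pm1\}^{\mathcal Z}$ have VC dimension at most $d$, where $d\geq 1$. Define
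$$\operatorname{err}(h)=P(h(z)\ne y),\qquad \eta=\min_{h\in\mathcal H}\operatorname{err}(h).$$
Logarithms are natural, and $c,C$ denote positive universal constants.

**Approximate best responses.** Given a real-valued reward $r$, the generator's objective is
$$J_r(Q)=\mathbb E_Qr-\beta\,\mathrm{KL}(Q\|P).$$
Put $w=e^{r/\beta}$ and $P_w=wP/\mathbb E_Pw$. Then
$$J_r(Q)=\beta\log\mathbb E_Pw-\beta\,\mathrm{KL}(Q\|P_w).$$
Hence $Q$ is $\zeta$-optimal exactly when $\mathrm{KL}(Q\|P_w)\le\zeta/\beta$.

**Definition 3.1.** A generator has *slack* $\kappa$ if it answers every weight $w>0$ with a distribution $Q$ such that $\mathrm{KL}(Q\|P_w)\le\kappa$. Its answer may depend on $P$ and on the history.

**Protocol.** In each round the trainer submits a weight and receives a batch of i.i.d. examples from the generator's answer. At the end it outputs a classifier $\hat h$, not necessarily in $\mathcal H$. The trainer may randomize. It knows $\mathcal H$, $\beta$ and $\kappa$, but need not know $\eta$. Our lower bounds also allow it $N$ *trusted* examples drawn directly from $P$. Our algorithms use none.

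**Seeds.** In this model the generator chooses both the text and its label. DuoGuard instead conditions on a seed $s$ drawn from a fixed law. Suppose such a generator has average optimization error $\zeta$, and let $Z_s$ be the reference mean of $w$ given $s$. The chain rule and data processing give
$$\mathrm{KL}(Q\|P_w)\le\zeta/\beta+\log\mathbb EZ_s-\mathbb E\log Z_s.$$
Fixing the seed law is thus an additional source of slack, which need not be small. Remark A.2 gives a per-seed guarantee that avoids this term in the realizable case.

## 4 METHOD

### 4.1 The Imperfect Game: Theoretical Guarantees

**Theorem 4.1 (Mode collapse).**

**(a)** Let $\eta=0$, $\kappa\ge0$ and $\epsilon\in(0,1/3)$. Against every generator with slack $\kappa$, Algorithm 1 satisfies $\mathbb E\operatorname{err}(\hat h)\le\epsilon$. It uses $O(e^\kappa\log(1/\epsilon))$ rounds of $O(d(1+\kappa))$ examples. Each reward is the log loss of a probabilistic binary classifier.

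**(b)** Let $\kappa\ge1$, $d\ge3$, $T,n\ge1$ and $N\ge0$. There is a class of VC dimension at most $d$, on a finite text set, with the following property. For every trainer using at most $T$ rounds, $n$ generated examples and $N$ trusted examples, some $P$ with $\eta=0$ and some generator with slack $\kappa$ force
$$\mathbb E\operatorname{err}(\hat h)\ge\frac c{N+1}\exp\big(-Ce^{-\kappa}\min\{T,n/d\}\big).$$

For the second theorem, write
$$\rho=\sqrt{1-e^{-2\kappa}},\qquad \lambda=\frac1{1-\rho}=(1+\rho)e^{2\kappa}.$$

**Theorem 4.2 (Label noise).**

**(a)** Let $\kappa\ge0$, $\alpha\in(0,1]$ and $\epsilon\in(0,1/3)$. For every $P$ and every generator with slack $\kappa$, Algorithm 2 satisfies
$$\mathbb E\operatorname{err}(\hat h)\le(1+\alpha)\lambda\eta+\epsilon.$$
It uses at most $Me^{2\kappa}\log(1/\epsilon)$ rounds of at most $Me^{4\kappa}d$ examples, where $M=C((1+\kappa)/\alpha)^C$.

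**(b)** Suppose two members of $\mathcal H$ agree on one text and disagree on another. Let $\kappa\ge0$ and $0<\eta\le1/(2\lambda)$. Consider any trainer with $N$ trusted examples and any number of rounds and generated examples. Some $P$ with optimal error $\eta$ and some generator with slack $\kappa$ force
$$\mathbb E\operatorname{err}(\hat h)\ge(1-2\lambda\eta)^N\lambda\eta.$$

In particular, for these classes and noise levels $\eta\le1/2$, a trainer without trusted data can guarantee expected error below $1/2$ **if and only if**
$$4\eta(1-\eta)<e^{-2\kappa}.$$

**Discussion.** The exponents in $e^\kappa$ and $\lambda\asymp e^{2\kappa}$ have different causes. With clean labels, the trainer can fit everything it has seen, so successive answers must be nearly disjoint. An entropy argument shows that only $O(e^\kappa)$ nearly disjoint distributions fit within KL distance $\kappa+O(1)$ of a common center.

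With noisy labels, the generator can hide the truth by making just half of its output wrong. This costs about $\frac12\log(1/\eta)$, which doubles the exponent. The upper bound shows that no more elaborate strategy does greater damage. It weights each example by a combination of the classifier's error probability and its uncertainty, chosen so that inequality (5) below loses no constant.

### 4.2 The Imperfect Game: Algorithms

**Algorithm 1 (Clean labels).** Set $f=0$, $T_0=\lceil2^{11}e^{\kappa+1}\rceil$ and $m=\lceil Cd(1+\kappa)\rceil$. Repeat the following phase $\lceil7\log(1/\epsilon)\rceil$ times, then output $\operatorname{sign}f$.

1. Let $W(z,y)$ be proportional to $e^{-yf(z)}$, scaled so that $W\ge64e^{2\kappa}$.
2. For $t=1,\dots,T_0$:
   - Choose $h_t\in\mathcal H$ consistent with all examples kept in this phase.
   - Define $q_t$ by $q_t(-h_t(z)\mid z)=\frac12W(z,-h_t(z))^{-\beta}$.
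   - Submit the reward $-\log q_t(y\mid z)$ and draw $m$ examples.
   - Keep those that $h_t$ misclassifies.
3. Add $\frac{\log3}{2T_0}\sum_th_t$ to $f$.

The second algorithm uses rewards that need not be log losses. If $\rho<\alpha/4$, it first increases $\kappa$ until $\rho=\alpha/4$. For a margin $a\in\mathbb R$, define
$$p(a)=\frac1{1+e^a},\qquad v(a)=2p(a)(1-p(a)),\qquad \omega(a)=\rho\,p(a)+v(a).$$
The parameters are
$$\gamma=\frac{\alpha\rho}{100},\qquad \Lambda=\kappa+\log\frac1\gamma,\qquad \tau=\frac\gamma{\Lambda^2},$$
$$K_1=\Big\lceil\frac{2\log(1/\epsilon)}\tau\Big\rceil,\qquad L=\frac{\tau K_1}2,\qquad K_2=\Big\lceil\frac{6L}{\gamma^2\tau}\Big\rceil.$$

**Subroutine $\mathrm{Fit}(w,G)$.** The inputs are a weight $w$ and a map $G:\mathcal Z\times\{\pm1\}\to[-\Lambda,\Lambda]$. Let $\mathcal G$ be the convex hull of the functions $z\mapsto G(z,h(z))$, $h\in\mathcal H$. For $t=1,\dots,T_1$:

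- Choose $g_t\in\mathcal G$ minimizing the sum of $-yg(z)+\frac{\gamma}{10\Lambda^2}g(z)^2$ over the examples drawn so far in this call.
- Submit the weight $we^{-yg_t(z)}$ and draw $m_1$ examples.

Return the average of the $g_t$. Lemma A.4 specifies $T_1$ and $m_1$.

**Algorithm 2 (Noisy labels).** Set $f_0=0$. For $k=0,\dots,K_1+K_2-1$:

1. Put $b_k=\frac\tau2\max\{K_1-k,0\}$ and $w_k(z,y)=\omega(yf_k(z)+b_k)$.
2. If $k<K_1$, put $G_k(z,\hat y)=\hat y\Lambda$. Otherwise put
$$G_k(z,\hat y)=\hat y\min\Big\{\Lambda,\ \kappa+\log\frac{\omega(\hat yf_k(z))}{v(\hat yf_k(z))}\Big\}.$$
3. Set $f_{k+1}=f_k+\tau\,\mathrm{Fit}(w_k,G_k)$.

Output $\operatorname{sign}(f_k+\xi)$, where $k$ is uniform on $\{K_1,\dots,K_1+K_2-1\}$ and $\xi$ is an independent standard logistic variable.

## 5 CONCLUSION

For VC classes, the exponential advantage of generator–guardrail training survives any fixed optimization error, down to a floor set by label noise. In the worst case, slack $\kappa\geq1$ multiplies the number of rounds by $\Theta(e^\kappa)$ with clean labels. For every $\kappa$, it multiplies the noise floor by exactly $\lambda(\kappa)$.

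**Limitations.** The lower bounds concern adversarial generators accessed through samples, and the class in Theorem 4.1(b) uses very long texts. The upper bounds require the slack condition for every submitted reward, and we make no running-time claims. A factor $O(\kappa)$ remains between the bounds on examples in Theorem 4.1. We also do not know whether the optimal noise factor can be reached with $e^\kappa$ in place of $e^{2\kappa}$ in the number of rounds.

# Appendix

## A Theoretical Analysis

### A.1 Clean Labels: Upper Bound

We first show that discarding a rare set barely increases the slack.

**Lemma A.1.** If $\mathrm{KL}(Q\|\Pi)\le\kappa$ and $\Pi(A^c)\le e^{-2\kappa}/4$, then $Q(A)\ge1/2$ and $\mathrm{KL}(Q(\cdot\mid A)\|\Pi)\le\kappa+\log2$.

*Proof.* Put $a=Q(A)$ and $k=\kappa+\log2$. The case $a=1$ is trivial. Let $D_1$ and $D_0$ be the divergences of $Q(\cdot\mid A)$ and $Q(\cdot\mid A^c)$ from $\Pi$. The divergence of $Q$ equals $aD_1+(1-a)D_0$ minus the binary entropy of $a$. Hence $aD_1+(1-a)D_0\le k$. Since $D_1\ge0$ and $D_0\ge-\log\Pi(A^c)\ge2k$, both claims follow. ∎

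*Proof of Theorem 4.1(a).* Every answer is supported within the support of $P$, so consistent hypotheses exist. Condition on the start of a phase. Let $D=P_W$ and $E_t=\{(z,y):h_t(z)\ne y\}$. Call round $t$ *bad* if $D(E_t)\ge1/8$.

**Step 1: truncation.** After rescaling, the weight $w$ of round $t$ equals $W$ on $E_t$ and is at most $1$ elsewhere. In a bad round, $\mathbb E_Pw\ge\mathbb E_PW/8\ge8e^{2\kappa}$. Thus $P_w(E_t^c)\le e^{-2\kappa}/8$, and $P_w\le8D$ on $E_t$.

Let $Q_t$ be the answer, and put $A_t=E_t\cap\{Q_t\le8e^{2\kappa}P_w\}$. Markov's inequality gives $P_w(A_t^c)\le e^{-2\kappa}/4$. By Lemma A.1, $Q_t(A_t)\ge1/2$, and $R_t=Q_t(\cdot\mid A_t)$ satisfies
$$R_t(E_t)=1,\qquad \mathrm{KL}(R_t\|D)\le\kappa+\log16,\qquad R_t\le BD,\tag{1}$$
where $B=128e^{2\kappa}$.

**Step 2: small overlap.** We claim that for each $t$,
$$\mathbb E\sum_{s<t,\ s\text{ bad}}R_s(E_t)\le1.\tag{2}$$
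Draw an infinite i.i.d. stream from $D$ in advance. Realize each draw of a bad round $s$ as follows.

1. Obtain two independent $R_s$-samples from the unused stream, accepting $x$ with probability $R_s(x)/(BD(x))$.
2. Use a fair coin to call one the candidate and the other the ghost.
3. Deliver the candidate with probability $Q_s(A_s)$. Otherwise deliver a fresh sample from $Q_s(\cdot\mid A_s^c)$.

Delivered examples have the correct law, and delivered candidates are kept. Given the delivered examples and the generator's answers, each ghost of round $s$ has law $R_s$. So if $Y$ counts the ghosts from rounds before $t$ that lie in $E_t$, then $\mathbb EY/m$ is the left side of (2).

The phase consumes at most $2BmT_0$ stream items in expectation. It therefore consumes more than $U=\lceil8BmT_0^2\rceil$ items with probability at most $1/(4T_0)$. This event contributes at most $m/4$ to $\mathbb EY$.

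Now condition on the stream. By Sauer's lemma, error sets of $\mathcal H$ have at most $S=(eU/d)^d$ traces on its first $U$ items. Fix a trace. Each pair that meets it delivers a candidate inside it with conditional probability at least $1/4$. The probability that there are $j$ such pairs, and that the first $j$ all fail to do so, is at most $(3/4)^j$.

No candidate delivered before round $t$ lies in $E_t$. A union bound over traces gives
$$\mathbb EY\le\frac m4+\sum_{j\ge1}\min\{1,S(3/4)^j\}\le\frac m4+\log_{4/3}S+4.$$
Since $\log S=O(d(1+\kappa+\log(m/d)))$, this is at most $m$ when the constant in $m$ is large. This proves (2).

**Step 3: counting bad rounds.** Let $k$ be the number of bad rounds, and let $X=\sum R_s(E_t)$, summed over bad pairs $s<t$. By (2), $\mathbb EX\le T_0$.

Fix an outcome with $k\ge1$. Draw a uniform bad round $s$ and then $x\sim R_s$. Let $J$ count the bad rounds $t>s$ with $x\in E_t$. Since $x\in E_s$, the pair $(x,J)$ determines $s$. The variable $J$ has mean $X/k$, and the geometric law maximizes entropy for a given mean. Hence
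$$H(s\mid x)\le H(J)\le1+\log(1+X/k).$$
By (1), the mutual information satisfies
$$I(s;x)\le\frac1k\sum_{s\text{ bad}}\mathrm{KL}(R_s\|D)\le\kappa+\log16.$$
These two quantities sum to $\log k$, so $k^2\le16e^{\kappa+1}(k+X)$. Taking expectations gives $(\mathbb Ek)^2\le32e^{\kappa+1}T_0\le T_0^2/64$. Therefore
$$\mathbb E\,\frac1{T_0}\sum_tD(E_t)\le\frac18+\frac18=\frac14.$$

**Step 4: boosting.** By convexity, the phase multiplies $\mathbb E_Pe^{-yf}$ by at most
$$\frac1{T_0}\sum_t\Big[\frac{1-D(E_t)}{\sqrt3}+\sqrt3\,D(E_t)\Big].$$
This factor has conditional expectation at most $\sqrt3/2<e^{-1/7}$. The potential starts at $1$ and bounds the error of $\operatorname{sign}f$. ∎

**Remark A.2 (Per-seed generators).** Suppose each seed has its own reference law, one member of $\mathcal H$ is perfect on all of them, and the generator has slack $\kappa$ on each. Run Algorithm 1 with $m$ examples per seed per round. The proof uses only that $h_t\in\mathcal H$ is consistent with the examples kept from the law being analyzed. It therefore gives expected error at most $\epsilon$ on every seed's law, in the same number of rounds.

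### A.2 Clean Labels: Lower Bound

The difficulty is that a steep reward could force the generator to reveal a chosen part of $P$. We construct a sequence of modes whose later members no weight can single out. Choosing a random scale on which a martingale is nearly constant is an idea related to the local repetition lemma of Feige et al. (2017). Write $\mu(w)=\mathbb E_\mu w$.

**Lemma A.3.** For every $J\ge2$ and $\xi\in(0,1)$, there are a finite class $\mathcal H_0$ of VC dimension at most $3$ and random labeled distributions $\mu_1,\dots,\mu_J$, adapted to a filtration $(\mathcal F_j)_{j=0}^J$, with the following properties. The distributions have disjoint supports, and one member of $\mathcal H_0$ is perfect on all of them. For every $0\le j\le J-2$, weight $w$ and classifier $h$, each statement below has conditional probability at least $1-\xi$ given $\mathcal F_j$:

1. $\mu_l(w)\le4(\mu_{j+1}(w)+\mu_{j+2}(w))$ for all $l>j+2$.
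2. The error of $h$ under $\mu_l$ is at least $1/4$ for all $l\ge j+2$.

*Proof.* **The class.** Take an integer $b\ge16/\xi$. For strings $z,\theta\in[b]^\ell$, let $h_\theta(z)=(-1)^{\operatorname{lcp}(z,\theta)}$, where lcp is the length of the longest common prefix.

On four strings, the pattern of $h_\theta$ is determined by the subset having the largest lcp with $\theta$ and by the parity of that length. These nonempty subsets form a laminar family, which has at most seven members. There are at most $14$ patterns, so the VC dimension is at most $3$.

**The modes.** Positive integers $R_J,R_{J-1},\dots,R_1$ will be chosen in that order. Put $\ell=2+2\sum_jR_j$ and draw $\theta$ uniformly. Let $t_0=0$, and draw the gaps $t_j-t_{j-1}$ independently and uniformly from $\{2,4,\dots,2R_j\}$.

Let $U_t$ and $V_t$ be uniform on the strings whose lcp with $\theta$ is at least $t$ and exactly $t$, respectively. Then
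$$U_t=\tfrac1bU_{t+1}+(1-\tfrac1b)V_t.\tag{3}$$
Let $\mu_j$ be the equal mixture of $V_{t_j}$ labeled $+1$ and $V_{t_j+1}$ labeled $-1$. Let $\mathcal F_j$ reveal $t_1,\dots,t_j$ and the first $t_j+2$ symbols of $\theta$.

**Local constancy.** Fix a function $F\ge0$ on strings and $i\in\{0,1\}$. Put $M_t=U_t(F)$ and $a=t_{j+1}+i$. Condition on $\mathcal F_j$, on $t_{j+1}$, and on the first $a$ symbols of $\theta$. Then $(M_t)_{t\ge a}$ is a nonnegative martingale independent of the later gaps. We claim that, with probability at least $1-\xi/4$,
$$|M_t-M_{t'}|\le M_a/4\quad\text{for all }t,t'\in[t_{j+2},t_J+1].\tag{4}$$

This is trivial if $M_a=0$, so normalize $M_a=1$. Put $S=2+2\sum_{l>j+2}R_l$, $\delta=1/(4S)$ and $c_\delta=e^{-\delta}-1+\delta$. For any $K>0$, the martingale property gives
$$\mathbb Ee^{-M_{t+1}}-\mathbb Ee^{-M_t}\ge e^{-K}c_\delta\Pr(M_t\le K,\ |M_{t+1}-M_t|>\delta).$$
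The left sides sum to at most $1$, and $\Pr(M_t>K)\le1/K$. Each of the $S$ indices $t_{j+2},\dots,t_{j+2}+S-1$ is uniform on $R_{j+2}$ values. The probability that an increment at one of these indices exceeds $\delta$ in absolute value is therefore at most
$$S\Big(\frac1K+\frac{e^K}{c_\delta R_{j+2}}\Big).$$
Choose $K$ and then $R_{j+2}$ to make this at most $\xi/4$. This proves (4).

**Property 1.** By (3), $V_t(F)\le2M_t$ always. Also $V_t(F)\ge M_t/2$ unless $M_{t+1}>bM_t/2$. At each of the indices $a$ and $t_{j+2}+i$, that exception has probability at most $2/b$ given $\mathcal F_j$. Outside these exceptions, (4) gives, for $l>j+2$,
$$V_{t_l+i}(F)\le2(M_{t_{j+2}+i}+M_a)\le4\big(V_{t_{j+2}+i}(F)+V_{t_{j+1}+i}(F)\big).$$
Take $F=w(\cdot,(-1)^i)$ and average over $i$. The failure probability is at most $2(\xi/4+4/b)\le\xi$.

**Property 2.** Take $F=\mathbf 1[h=+1]$. Then $M_a\le1$, and (3) gives $|V_t(F)-M_t|\le1/b$. On (4), we have $|V_{t_l}(F)-V_{t_l+1}(F)|\le1/2$. The error under $\mu_l$ is $\frac12(1-V_{t_l}(F)+V_{t_l+1}(F))\ge1/4$. ∎

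*Proof of Theorem 4.1(b).* Take $k=\lfloor d/3\rfloor$ independent copies of Lemma A.3 on disjoint text sets, with $J=2n+2$. Use the product class, and add a text $z_0$ that every hypothesis labels $+1$. The VC dimension is at most $d$. Put
$$\sigma=\frac{e^\kappa-1}{e^\kappa+3},\qquad \pi=\frac1{4(N+1)}.$$
Let $a_j=(1-\sigma)\sigma^{j-1}$ for $j<J$, and $a_J=\sigma^{J-1}$. Define
$$P=(1-\pi)\delta_{(z_0,+1)}+\frac\pi k\sum_{i=1}^k\sum_{j=1}^Ja_j\mu_j^{(i)}.$$
With probability at least $3/4$, independently of the modes, every trusted example is $(z_0,+1)$. Condition on this event and on the trainer's randomness. We may assume that each round draws at least one example.

**A lazy generator.** Maintain counters $j_i$, initially zero. Answer $w$ with $P_w$ conditioned on the union of $\{(z_0,+1)\}$ and the first $j_i+2$ modes of each copy $i$. After the round, add $2$ to the counter of every copy that appeared in the batch.

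If Property 1 holds in a copy with counter $j$, then
$$\sum_{l>j+2}a_l\mu_l(w)\le\frac{4\sigma}{1-\sigma}\big(a_{j+1}\mu_{j+1}(w)+a_{j+2}\mu_{j+2}(w)\big).$$
Here $4\sigma/(1-\sigma)=e^\kappa-1$. So if Property 1 holds in every copy, the conditioning event has $P_w$-mass at least $e^{-\kappa}$, and the answer has slack at most $\kappa$.

**Controlling adaptivity.** Call a run *successful* if Property 1 holds in every copy at every round, and Property 2 holds in every copy for the final output, always at the current counters.

The identity of the copy from which an example comes may leak information about other copies. To handle this, fix a script in $\{0,\dots,k\}^n$ that dictates the copy of each example, with $0$ denoting $z_0$. In the scripted run, draw each example from the lazy answer conditioned on its dictated copy.

That conditional law depends only on $w$ and on the first $j_i+2$ modes of the copy. We can therefore reveal each copy's filtration as its counter advances, and the unrevealed variables keep their original conditional laws. By Lemma A.3, a scripted run fails with probability at most $k(n+1)\xi$.

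The probability of any pair of instance and transcript in the lazy run is at most its probability under a matching script. The lazy run thus fails with probability at most $(k+1)^nk(n+1)\xi$. Choose $\xi$ to make this at most $1/2$.

**Conclusion.** The actual generator gives the lazy answer whenever its slack is at most $\kappa$, and gives $P_w$ otherwise. It agrees with the lazy generator on successful runs. The final counters have average at most $2\min\{T,n/k\}$. On a successful run, Property 2 and convexity give
$$\operatorname{err}(\hat h)\ge\frac\pi{4k}\sum_i\sigma^{j_i+1}\ge\frac\pi4\,\sigma^{1+2\min\{T,n/k\}}.$$
Finally, $k\ge d/5$, and for $\kappa\ge1$ we have $\sigma\ge1/4$ and $\log(1/\sigma)\le7e^{-\kappa}$. Averaging over the modes yields a fixed $P$ satisfying the theorem. ∎

### A.3 Noisy Labels: Upper Bound

The subroutine minimizes exponential loss up to essentially the factor $e^\kappa$.

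**Lemma A.4.** There are $T_1\le Ce^{2\Lambda}(\Lambda/\gamma)^C$ and $m_1\le Ce^{4\Lambda}(\Lambda/\gamma)^Cd$ such that $\bar g=\mathrm{Fit}(w,G)$ satisfies, for every $g^*\in\mathcal G$,
$$\mathbb E\,\mathbb E_P[we^{-y\bar g}]\le(1+\gamma)e^\kappa\,\mathbb E_P[we^{-yg^*}].$$

*Proof.* Write $T=T_1$, $D=P_w$, $Z(g)=\mathbb E_De^{-yg}$, $\nu=\gamma/10$ and $\mu=\nu/\Lambda^2$. Let $\ell_t(g)=\mathbb E_{Q_t}[-yg+\mu g^2]$, and let $\hat\ell_t$ be its empirical version. Define $g_{T+1}$ by the same rule as the other iterates.

**Step 1: uniform convergence.** A VC class has Rademacher complexity at most $C\sqrt{d/m_1}$. We have $G(z,h(z))=a(z)+b(z)h(z)$ with $|a|,|b|\le\Lambda$, and the loss is $2$-Lipschitz on $[-\Lambda,\Lambda]$. Invariance under convex hulls, contraction and the bounded-differences inequality (Boucheron et al., 2005) give
$$\sup_{g\in\mathcal G}|\hat\ell_t(g)-\ell_t(g)|\le C\Lambda\sqrt{\frac{d+\log(1/\xi)}{m_1}}$$
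with probability at least $1-\xi$, conditionally on the past and on $Q_t$.

Take $m_1=\lceil C\Lambda^2T^2(d+\log(Te^{2\Lambda}/\nu))\rceil$. Except with probability $\nu e^{-2\Lambda}$, all $T$ deviations are at most $1/T$. Work on this event.

Induction on $T$ gives the standard be-the-leader inequality $\sum_t\hat\ell_t(g_{t+1})\le\sum_t\hat\ell_t(g^*)$. Since $0\le\mu g^2\le\nu$,
$$\sum_t\mathbb E_{Q_t}[-yg_{t+1}]\le\sum_t\mathbb E_{Q_t}[-yg^*]+\nu T+2.$$

**Step 2: stability.** The iterates $g_{t+1}$ and $g_t$ minimize $\sum_{s\le t}\ell_s$ over $\mathcal G$ to within $2$ and $2+3\Lambda$, respectively. Put $\Delta_t=g_{t+1}-g_t$. Comparing with their midpoint gives
$$\frac\mu4\sum_{s\le t}\mathbb E_{Q_s}\Delta_t^2\le4\Lambda.$$
Let $D^*=De^{-yg^*}/Z(g^*)$ and $F_t=D^*+\sum_{s\le t}Q_s$. Since $|\Delta_t|\le2\Lambda$, we obtain $\int\Delta_t^2\,dF_t\le20\Lambda/\mu$.

Put $\delta=\mu\nu^2/(20\Lambda)$ and $S_t=\{x:Q_t(x)>\delta F_t(x)\}$. By Cauchy–Schwarz on the complement of $S_t$,
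$$\mathbb E_{Q_t}|\Delta_t|\le2\Lambda Q_t(S_t)+\nu.$$
Together with Step 1, this gives
$$\sum_t\mathbb E_{Q_t}[-yg_t]\le\sum_t\mathbb E_{Q_t}[-yg^*+2\Lambda\mathbf 1_{S_t}]+2\nu T+2.$$
On $S_t$ we have $\log(F_t/F_{t-1})\ge\delta$. By Jensen's inequality,
$$\delta\sum_tD^*(S_t)\le\mathbb E_{D^*}\log(F_T/D^*)\le\log(T+1).$$

**Step 3: the KL term pays for instability.** The slack condition in round $t$ reads
$$\log Z(g_t)\le\kappa+\mathbb E_{Q_t}[-yg_t]-\mathrm{KL}(Q_t\|D).$$
The variational formula for KL divergence gives
$$\mathbb E_{Q_t}[-yg^*+2\Lambda\mathbf 1_{S_t}]-\mathrm{KL}(Q_t\|D)\le\log Z(g^*)+e^{2\Lambda}D^*(S_t).$$
Average over $t$, and use Step 2 and the convexity of $\log Z$:
$$\log Z(\bar g)\le\kappa+\log Z(g^*)+2\nu+\frac{2+e^{2\Lambda}\log(T+1)/\delta}T.$$
For a suitable $T$ of the stated size, the last term is at most $\nu$.

On the exceptional event, $Z(\bar g)\le e^{2\Lambda}Z(g^*)$. Hence
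$$\mathbb EZ(\bar g)\le(e^{3\nu}+\nu)e^\kappa Z(g^*)\le(1+\gamma)e^\kappa Z(g^*).\qquad∎$$

*Proof of Theorem 4.2(a).* First assume $\rho\ge\alpha/4$. Let $h^*\in\mathcal H$ have error $\eta$. Define
$$\phi(a)=\rho\log(1+e^{-a})+2p(a),\qquad \Phi_k=\mathbb E\,\phi(yf_k(z)+b_k).$$
In this proof, $\mathbb E$ averages over both the run and an independent example from $P$.

We have $\phi'=-\omega$, $|\omega'|\le\omega$ and $\omega\le\min\{3/2,3p\}$. Consequently,
$$\phi(a+\Delta)\le\phi(a)+\omega(a)(-\Delta+\Delta^2)\qquad\text{for }|\Delta|\le1.$$
Write $g=\mathrm{Fit}(w_k,G_k)$ in phase $k$.

**Step 1: the first $K_1$ phases.** Apply Lemma A.4 with $g^*=\Lambda h^*$. Since $e^{\kappa-\Lambda}=\gamma$ and $e^{\kappa+\Lambda}\le\lambda/\gamma$,
$$\mathbb E[w_ke^{-yg}]\le2\gamma\,\mathbb Ew_k+3\lambda\eta/\gamma.$$
The argument of $\phi$ changes by $\Delta=\tau(yg-1/2)$, and $\Delta^2\le4\gamma\tau$. Using $-yg\le e^{-yg}-1$,
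$$\Phi_{k+1}-\Phi_k\le\tau\,\mathbb E\big[w_k(e^{-yg}-\tfrac12+4\gamma)\big]\le3\tau\lambda\eta/\gamma.$$
Since $\Phi_0=\phi(L)\le3\epsilon$, we get $\Phi_{K_1}\le3\epsilon+6L\lambda\eta/\gamma$.

**Step 2: the choice of weight.** The function $v$ is even and at most $1/2$. Therefore
$$\frac{\omega(a)\omega(-a)}{v(a)}=v(a)+\rho+\frac{\rho^2}2\le(1-\rho^2)\big(v(a)+\rho\lambda\big).\tag{5}$$
Recall that $1-\rho^2=e^{-2\kappa}$. For $k\ge K_1$, we claim that
$$e^\kappa w_k(z,y)e^{-yG_k(z,\hat y)}\le v(f_k(z))+\gamma w_k(z,y)+\rho\lambda\mathbf 1[y\ne\hat y].\tag{6}$$
If $y=\hat y$, the left side equals $\max\{\gamma w_k,v(f_k)\}$. If $y\ne\hat y$, it is at most $e^{2\kappa}\omega(f_k)\omega(-f_k)/v(f_k)$, and (5) applies.

**Step 3: the last $K_2$ phases.** Let $\varepsilon_k=\mathbb E\,p(yf_k(z))$, which is the expected error of $\operatorname{sign}(f_k+\xi)$. Then $\mathbb Ew_k-\mathbb Ev(f_k)=\rho\varepsilon_k$ and $\mathbb Ew_k\le3\varepsilon_k$.

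Now $\Delta=\tau yg$, so $\Delta^2\le\gamma\tau$. Lemma A.4 and (6), with $\hat y=h^*(z)$, give
$$\begin{aligned}
\frac{\Phi_{k+1}-\Phi_k}\tau&\le\mathbb E[w_k(e^{-yg}-1+\gamma)]\\
&\le(1+\gamma)\big(\mathbb Ev(f_k)+\gamma\,\mathbb Ew_k+\rho\lambda\eta\big)-(1-\gamma)\mathbb Ew_k\\
&\le-(\rho-12\gamma)\varepsilon_k+(1+\gamma)\rho\lambda\eta.
\end{aligned}$$
Average over these phases, using $\phi\ge0$, Step 1 and $\tau K_2\ge6L/\gamma^2$:
$$(\rho-12\gamma)\,\mathbb E\operatorname{err}(\hat h)\le(1+\gamma)\rho\lambda\eta+\gamma\lambda\eta+\gamma\epsilon.$$
Since $\gamma=\alpha\rho/100$,
$$\mathbb E\operatorname{err}(\hat h)\le\frac{1+0.02\alpha}{1-0.12\alpha}\lambda\eta+\epsilon\le(1+\alpha/3)\lambda\eta+\epsilon.$$

If the algorithm increased $\kappa$, the new value of $\lambda$ is at most $1+\alpha/3$. The claim then follows from $(1+\alpha/3)^2\le1+\alpha$.

Finally, $\gamma\ge\alpha^2/400$, $e^\Lambda=e^\kappa/\gamma$, and there are $O(\Lambda^2\gamma^{-3}\log(1/\epsilon))$ phases. Lemma A.4 gives the stated numbers of rounds and examples. ∎

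### A.4 Noisy Labels: Lower Bound

We need a bound on Chernoff information that survives every reweighting. The following is a reverse Hölder inequality of Kantorovich type, proved here for completeness.

**Lemma A.5.** Suppose $\Pi$ and $\Pi'$ have the same finite support, and $\log(\Pi'/\Pi)$ takes values in an interval of length $2u$. Then some $Q$ satisfies
$$\mathrm{KL}(Q\|\Pi)=\mathrm{KL}(Q\|\Pi')\le\log\cosh(u/2).$$

*Proof.* The case $u=0$ is trivial. Put $Y=\Pi'/\Pi$ and $Q_s\propto\Pi Y^s$. By continuity, $\mathbb E_{Q_s}\log Y=0$ for some $s\in[0,1]$. For this $s$, both divergences equal $-\log\mathbb E_\Pi Y^s$.

By concavity, $\mathbb E_\Pi Y^s$ can only decrease if we replace $Y$ by a variable of mean $1$ supported on the two endpoints of its allowed range. If that variable is constant, the bound is trivial. Otherwise let $a$ be the log-odds of its upper endpoint, and put $\psi(t)=\log(1+e^t)$. Then
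$$-\log\mathbb E_\Pi Y^s\le s\psi(a+2u)+(1-s)\psi(a)-\psi(a+2us).$$

The right side is the integral of $\psi''$ against a tent function with base $[a,a+2u]$ and height $2us(1-s)\le u/2$. The tent's superlevel set at height $t\in[0,u/2]$ is an interval of length at most $2u-4t$.

Since $\psi''$ is even and decreases on $[0,\infty)$, its integral over this interval is at most its integral over the centered interval of length $2u-4t$. The right side is therefore largest at $a=-u$, $s=1/2$, where it equals $\log\cosh(u/2)$. ∎

*Proof of Theorem 4.2(b).* Let the two hypotheses assign $y_0$ to $z_0$ and opposite labels to $z_1$. Define
$$P^\pm(z_0,y_0)=1-2\lambda\eta,\qquad P^\pm(z_1,y)=\lambda\eta(1\pm\rho y).$$
Both distributions have optimal error $\lambda\eta(1-\rho)=\eta$.

Their log-ratio lies in $[-u,u]$, where $e^u=(1+\rho)/(1-\rho)$, so that $\cosh(u/2)=e^\kappa$. Reweighting by $w$ shifts this log-ratio by a constant. By Lemma A.5, every weight has an answer with slack at most $\kappa$ under both $P^+$ and $P^-$. Let the generator always give that answer.

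Under either distribution, no trusted example contains $z_1$ with probability $(1-2\lambda\eta)^N$. On this event, the output has the same law in both cases. The errors of any classifier under $P^+$ and $P^-$ sum to at least $2\lambda\eta$. One of the two expected errors is therefore at least $(1-2\lambda\eta)^N\lambda\eta$. ∎
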